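\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}\,}
\def\P{{\mathbb P}}
\def\X{{\mathbf X}}
\def\m{{\mathfrak m}}
\def\tr{\operatorname{tr}}

\begin{document}

\title{R\'enyi entropy rates of linear processes and their breakdown under long memory and heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a linear process with transfer function $A$ whose innovations have a bounded density. We prove that, for every $q>1$, the R\'enyi entropy of order $q$ satisfies
\[
\lim_{n\to\infty}\frac1nR_q(X_1,\dots,X_n)=R_q(\varepsilon_1)+\frac1{2\pi}\int_{-\pi}^{\pi}\log|A(e^{\iota u})|\,du .
\]
No moment, mixing or invertibility condition is needed. For $q<1$, memory can destroy this formula, and we determine when it does. For innovations with tail index $\alpha$ and coefficients $j^{-\beta}$, it fails exactly when $\frac1{1+\alpha}<q\le\frac{3}{\alpha\beta+2\alpha+2}$. In that range each observation has finite entropy, while two consecutive ones have infinite joint entropy. We also find the sharp threshold for rougher coefficients and the large deviation exponent of the likelihood, and we show that a block kernel estimator is consistent for the quadratic entropy rate.
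\end{abstract}

\section{Introduction}

Consider the linear process
\begin{equation}\label{X}
X_t=\sum_{j=0}^{\infty}a_j\varepsilon_{t-j},\qquad a_0=1,
\end{equation}
where the real innovations $\varepsilon_i$ are i.i.d. with density $g$ and the series converges almost surely. Write $f_n$ for the density of $\X_n=(X_1,\dots,X_n)^\top$. A random vector $Y$ with density $f$ has R\'enyi entropy
\[
R_q(Y)=\frac1{1-q}\log\int f^q ,
\]
with the usual conventions $R_1(Y)=-\int f\log f$ and $R_\infty(Y)=-\log\|f\|_\infty$. Put $A(z)=\sum_ja_jz^j$ and
\[
\m=\frac1{2\pi}\int_{-\pi}^{\pi}\log|A(e^{\iota u})|\,du,\qquad r_q=R_q(\varepsilon_1)+\m .
\]
Convergence of \eqref{X} forces $\sum a_j^2<\infty$, so $0\le\m<\infty$.

Work on entropy estimation for linear processes has concentrated on a single observation. Sang, Sang and Xu \cite{SSX} estimated $R_2(X_1)$ by a kernel $U$-statistic under short memory, and Fortune and Sang \cite{FS} treated $R_1(X_1)$. Liu and Xu \cite{LX} extended the kernel method to innovations attracted to an $\alpha$-stable law and coefficients $a_j\sim c_0j^{-\beta}$ in the long memory region $1<\alpha\beta<2$; see also \cite{LXX}. The entropy of one observation does not change when the coefficients are permuted. The uncertainty of the process itself is measured by the rate $\lim R_q(\X_n)/n$. For $q=2$ this is the quantity behind correlation entropy and sample entropy \cite{GP,RM}. Orders $q<1$ govern coding and guessing exponents \cite{C,Ar}.

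For $q=1$, Shannon \cite{Sh} stated that the rate is $r_1$. Rigorous treatments of this case are in \cite{Ka,Mo,DMO}, and Gaussian long memory is discussed in \cite{FR}. For other orders, the Gaussian rate follows from Szeg\H{o}'s theorem \cite{Mu}. Outside that case the Shannon arguments do not carry over. R\'enyi entropy has no chain rule and is not subadditive, and the rate of a stationary ergodic process can even be discontinuous at $q=1$ \cite{WLXH}. We know of no earlier result giving the R\'enyi entropy rate of a general non-Gaussian linear process, even for $q=2$.

We show that the rate is $r_q$ for all $q>1$ and all filters. For $q<1$, in the model of \cite{LX}, there is a critical order below which the rate is infinite. It depends on the tail index, the memory parameter and the smoothness of the coefficients. The cause is a single very large innovation in the remote past. The observations reveal its date as well as its size, and the uncertainty about the date can outweigh the rarity of the event.

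Below, $c$ is a positive constant that may vary between occurrences, $\iota=\sqrt{-1}$, $\|\cdot\|$ is the Euclidean norm, and $D(\cdot\|\cdot)$ is relative entropy. Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

\section{Main Results}

We use the following assumptions.
\begin{enumerate}
\item[({\bf A1})] The density $g$ is bounded.
\item[({\bf A2})] For some $\alpha>0$, $\E|\varepsilon_1|^p<\infty$ for all $0<p<\alpha$, and $\E\varepsilon_1=0$ if $\alpha>1$.
\item[({\bf A3})] As $j\to\infty$, $a_j=c_0(j+c_1)^{-\beta}+O(j^{-\beta-\gamma})$, where $c_0\ne0$, $c_1\in\R$, $0\le\gamma\le2$ and $\beta>\max(\frac1\alpha,\frac12)$.
\item[({\bf A4})] $g(x)\ge cx^{-1-\alpha}$ for all large $x$, or the same holds for $g(-x)$.
\end{enumerate}
Every law in the domain of attraction of an $\alpha$-stable law satisfies ({\bf A2}), after centering if $\alpha>1$. Non-Gaussian stable, Student and Pareto laws satisfy ({\bf A1}) and ({\bf A4}). For $\gamma=0$, ({\bf A3}) only says that $a_j=O(j^{-\beta})$, which includes all coefficients in \cite{LX}.

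\begin{theorem}\label{T1}
Assume ({\bf A1}). Then
\begin{equation}\label{rate}
\lim_{n\to\infty}\frac1nR_q(\X_n)=r_q
\end{equation}
\begin{enumerate}
\item[(1)] for every $1<q\le\infty$;
\item[(2)] for a given $q<1$ and all larger orders, provided that $\E|\varepsilon_1|^p<\infty$ for some $p>\frac{1-q}q$ and $\sum_j|a_j|^s<\infty$ for some $s<pq$.
\end{enumerate}
\end{theorem}

In particular, if the innovations have all moments, then \eqref{rate} holds for every $q>0$ and every filter. For heavy tails, define
\[
q_*=\max\Big\{\frac1{1+\alpha},\ \frac{1+\gamma}{\alpha\beta+\gamma(1+\alpha)}\Big\}<1 .
\]
The second term is strictly the larger one if and only if $\beta<1+\frac1\alpha$.

\begin{theorem}\label{T2}
Assume ({\bf A1})--({\bf A3}).
\begin{enumerate}
\item[(1)] Formula \eqref{rate} holds, with a finite limit, for every $q>q_*$.
\item[(2)] If ({\bf A4}) holds and $\gamma=2$, then $R_q(\X_n)=\infty$ for all $0<q\le q_*$ and $n\ge2$.
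\item[(3)] Suppose that ({\bf A4}) holds, $\gamma<2$, and
\[
a_j=c_0j^{-\beta}\Big(1+\frac{\xi_j}{j^{\gamma}\log(j+1)}\Big),\qquad j\ge1 .
\]
For almost every realization of i.i.d. uniform $\xi_j\in[0,1]$ and every $0<q<q_*$, we have $R_q(\X_n)=\infty$ for all large $n$.
\end{enumerate}
\end{theorem}

The transition also shows in the likelihood. Let
\[
\Lambda(s)=s\m+\log\int g^{1-s},\qquad I(x)=\sup_{0\le s\le1-q_*}\{sx-\Lambda(s)\}.
\]

\begin{theorem}\label{T3}
In the setting of Theorem \ref{T2}(2) or (3), let $\beta<1+\frac1\alpha$. Then, for every $x>r_1$,
\[
\lim_{n\to\infty}\frac1n\log\P\big(f_n(\X_n)\le e^{-nx}\big)=-I(x).
\]
The exponent is affine, with slope $1-q_*$, for $x\ge\Lambda'(1-q_*)$.
\end{theorem}

Finally, let $K$ be the standard normal density, and apply the estimator of \cite{SSX,LX} to blocks of length $n$:
\[
T_{N}=\frac{2}{N(N-1)}\sum_{1\le j<i\le N}\ \prod_{t=1}^{n}\frac1hK\Big(\frac{X_{i+t}-X_{j+t}}{h}\Big).
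\]

\begin{theorem}\label{T4}
Assume ({\bf A1})--({\bf A3}). If $n=n_N\to\infty$, $h=h_N\to0$ and $n\log(1/h)=o(\log N)$, then $-\frac1n\log T_N\to r_2$ in probability.
\end{theorem}

\begin{remark}\rm
Under ({\bf A1})--({\bf A4}), both $R_q(\varepsilon_1)$ and $R_q(X_1)$ are finite exactly when $q>\frac1{1+\alpha}$. So for $\gamma=2$, formula \eqref{rate} fails precisely on the interval $(\frac1{1+\alpha},q_*]$.

For the whole class $a_j\sim c_0j^{-\beta}$, the sharp threshold is $\max\{\frac1{1+\alpha},\frac1{\alpha\beta}\}$. If $1<\alpha<2$, the formula of order $\frac12$ therefore holds throughout this class when $\alpha\beta>2$, and fails for some of its members when $\alpha\beta<2$. This is the boundary between short and long memory used in \cite{SSX,LX}. We do not decide the endpoint $q=q_*$ in Theorem \ref{T2}(3).
\end{remark}

\section{Examples}

{\it The model simulated in \cite{LX}.} Let $\varepsilon_1$ be standard symmetric $\alpha$-stable with $\alpha<2$, and let $a_j=j^{-\beta}$ for $j\ge1$. For $|z|<1$,
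\[
\operatorname{Re}A(z)=1+\frac1{\Gamma(\beta)}\int_0^\infty\operatorname{Re}\frac{z}{e^s-z}\,s^{\beta-1}ds\ \ge\ 1+\sum_{j\ge1}(-1)^jj^{-\beta}>0 .
\]
Hence $A$ is outer and $\m=0$. The quadratic entropy rate is $\log\big(\pi\alpha2^{1/\alpha}/\Gamma(1/\alpha)\big)$ for every $\beta>1/\alpha$. The table gives $q_*$ for these coefficients ($\gamma=2$) and for the class $a_j\sim j^{-\beta}$ ($\gamma=0$).
\begin{center}
\begin{tabular}{ccccc}
\hline
$\alpha$&$\beta$&$1/(1+\alpha)$&$\gamma=2$&$\gamma=0$\\ \hline
0.5&2.5&0.667&0.706&0.800\\
0.5&3.5&0.667&0.667&0.667\\
1.5&0.9&0.400&0.472&0.741\\
1.5&1.3&0.400&0.432&0.513\\ \hline
\end{tabular}
\end{center}

{\it Fractional ARIMA.} Let $A(z)=(1-z)^{-d}P_1(z)/P_2(z)$, where $d<\min(1-\frac1\alpha,\frac12)$ is not an integer. Here $P_1,P_2$ are real polynomials with constant term 1, $P_1(1)\ne0$, and $P_2$ has no zero in the closed unit disc. Then ({\bf A3}) holds with $\beta=1-d$ and $\gamma=2$. By Jensen's formula, $\m=\sum\log(1/|z_i|)$, summed over the zeros of $P_1$ in the open disc. Under ({\bf A1}), ({\bf A2}) and ({\bf A4}), formula \eqref{rate} fails exactly for $\frac1{1+\alpha}<q\le\frac3{3\alpha+2-\alpha d}$.

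\section{Proofs}

Put $a_j=0$ for $j<0$, and $v_k=(a_{k+1},\dots,a_{k+n})^\top$ for $k\ge-n$. Then
\[
\X_n=L\boldsymbol\varepsilon+V,\qquad \boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^\top,\qquad V=\sum_{k\ge0}\varepsilon_{-k}v_k ,
\]
where $L$ has columns $v_{-1},\dots,v_{-n}$ and $\det L=1$. Symmetrization and the three-series theorem give $\sum_j\E\min(a_j^2\varepsilon_1^2,1)<\infty$. Therefore
\begin{equation}\label{omega}
\omega_n:=\sum_{k\ge0}\E\min(\|v_k\|^2\varepsilon_1^2,1)\le\sum_{j}\min(j,n)\,\E\min(a_j^2\varepsilon_1^2,1)=o(n).
\end{equation}
In the same way, $\sum_{k\ge0}\|v_k\|^s=o(n)$ whenever $s\le2$ and $\sum|a_j|^s<\infty$.

We quote two results. First, $\Sigma=\sum_{k\ge-n}v_kv_k^\top$ is the Toeplitz matrix with symbol $|A|^2$. Writing $\Sigma+\theta$ for $\Sigma$ plus $\theta$ times the identity, Szeg\H{o}'s theorem \cite{GS} states that, for $\theta\ge0$,
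\begin{equation}\label{szego}
\frac1{2n}\log\det(\Sigma+\theta)\to\m_\theta:=\frac1{4\pi}\int_{-\pi}^\pi\log(|A(e^{\iota u})|^2+\theta)\,du .
\end{equation}
Note that $\m_\theta\downarrow\m_0=\m$ as $\theta\downarrow0$. Second, by \cite[Theorem 1.1]{RV}, if a finite-dimensional random vector has independent coordinates with densities at most $b$, then every $d$-dimensional orthogonal projection of it has density at most $(cb)^d$, with $c$ absolute.

Assumption ({\bf A1}) is in force from now on. The first lemma gives the lower bound in \eqref{rate}, and the next three give the upper bound.

\begin{lemma}\label{L1}
For $q\ne1$, $\liminf R_q(\X_n)/n\ge r_q$. Moreover, there are sets $S\subset\{-n,\dots,-1\}$ and $F\subset\{0,1,\dots\}$, with $|S|=n-o(n)$ and $|F|\le2n$, that have the following property. Replace the joint law of $(\varepsilon_{-k})_{k\in S}$ by any finite measure with density at most $b$. Then $\X_n$, and $\X_n-\varepsilon_{-k}v_k$ for $0\le k\notin F$, have densities at most $be^{-n\m+o(n)}$, uniformly in $k$.
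\end{lemma}

\noindent{\it Proof}: Let $U_k=\Sigma^{-1/2}v_k$, so that $\sum_kU_kU_k^\top$ is the identity. Let $G=\sum_{k\ge0}v_kv_k^\top$. Since $G\le\Sigma$ and $\frac\theta{x+\theta}\le\log(1+\frac\theta x)$,
\[
\rho_n:=\sum_{k\ge0}\|U_k\|^2=\tr(\Sigma^{-1}G)\le\frac{\tr G}\theta+\theta\tr(\Sigma+\theta)^{-1}\le\frac{\tr G}\theta+\log\frac{\det(\Sigma+\theta)}{\det\Sigma}.
\]
As $\tr G=o(n)$, \eqref{szego} gives $\rho_n=o(n)$. Choose $\eta_n\to0$ with $\rho_n=o(n\eta_n)$.

Build $S$ one index at a time. Add $k\in\{-n,\dots,-1\}$ whenever $U_k$ has squared distance at least $1-\eta_n$ from the span of the vectors already chosen. When this stops, let $\Pi$ be the projection onto the orthogonal complement of the span, and let $d=n-|S|$ be its rank. Then
\[
d=\sum_k\|\Pi U_k\|^2\le d(1-\eta_n)+\rho_n ,
\]
so $d=o(n)$. The parallelepiped spanned by $(U_k)_{k\in S}$ has volume $J\ge(1-\eta_n)^{n/2}$.

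Let $F=\{k\ge0:\|U_k\|^2>\frac12\}$, so $|F|\le2n$. Put $Y=\sum_{k\notin S}\varepsilon_{-k}U_k$. Even after one index $0\le k\notin F$ is deleted, some finite set of the remaining indices satisfies $\sum\Pi U_iU_i^\top\Pi\ge\frac14\Pi$. By \cite{RV} and independence, $\Pi Y$ has a density $f'\le c^d$, with or without that deletion.

Let $\psi$ be the density of $\sum_{k\in S}\varepsilon_{-k}U_k$ on the span. In orthogonal coordinates $(y_1,y_2)$, the density of $\Sigma^{-1/2}\X_n$ is
\[
f'(y_2)\,\E\big[\psi(y_1-(Y-\Pi Y))\,\big|\,\Pi Y=y_2\big].
\]
It is at most $c^db/J$, which gives the density bound and the case $q=\infty$. For finite $q$, apply Jensen's inequality to the conditional expectation and integrate:
\[
R_q(\X_n)\ge\tfrac12\log\det\Sigma+\log J+|S|R_q(\varepsilon_1)+R_q(\Pi Y).
\]
Since $R_q(\Pi Y)\ge R_\infty(\Pi Y)\ge-cd$, the lemma follows. \qed

\medskip
For finite $q\ne1$, put $\lambda=\frac q{1-q}$ and $\langle Y\rangle_\lambda=\lambda\log\E e^{Y/\lambda}$. This functional is increasing, and additive over independent summands. H\"older's inequality gives the classical bound (compare \cite{C})
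\begin{equation}\label{holder}
R_q(Y)\le\langle-\log Q(Y)\rangle_\lambda
\end{equation}
for every probability density $Q$, with equality when $Q$ is proportional to the $q$th power of the density of $Y$. For a probability measure $\mu$ on $\R^n$, let
\[
\Psi_{\mu,\tau}(v)=-\log\int e^{-\tau\|v-u\|^2}\mu(du).
\]
Call $V$ {\it negligible at order $q$} if, for every $\tau>0$, there are $\mu=\mu_n$ with $\langle\Psi_{\mu,\tau}(V)\rangle_\lambda=o(n)$.

\begin{lemma}\label{L2}
Suppose that $1<q<\infty$, or that $q<1$ and $\E|\varepsilon_1|^p<\infty$ for some $p>1/\lambda$. If $V$ is any sequence of random vectors independent of $\boldsymbol\varepsilon$ and negligible at order $q$, then $\limsup R_q(L\boldsymbol\varepsilon+V)/n\le r_q$.
\end{lemma}

\noindent{\it Proof}: Fix $\delta,\theta>0$ and a positive density $w$ on $\R$. Let $\varphi$ be the $N(0,\delta^2(\Sigma+\theta))$ density, and set
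\[
Q(x)=\iint\varphi(x-Ly-u)\prod_{t=1}^nw(y_t)\,dy\,\mu(du).
\]
Take $x=L\boldsymbol\varepsilon+V$. Write the $y$-integral as an expectation over $y=\boldsymbol\varepsilon+\delta Z$, with $Z$ standard normal, and apply Jensen's inequality. Its logarithm is at least
\[
-\sum_t\ell(\varepsilon_t)-\frac12\log\det(\Sigma+\theta)-\frac{\|V-u\|^2}{2\delta^2\theta}+\frac12\Big(n-\tr\big(L^\top(\Sigma+\theta)^{-1}L\big)\Big),
\]
where $\ell(x)=-\E\log w(x+\delta Z_1)$. The last term is nonnegative because $LL^\top\le\Sigma$. Thus, with $\tau=1/(2\delta^2\theta)$,
\[
-\log Q(L\boldsymbol\varepsilon+V)\le\sum_t\ell(\varepsilon_t)+\tfrac12\log\det(\Sigma+\theta)+\Psi_{\mu,\tau}(V).
\]
By \eqref{holder} and \eqref{szego}, the upper limit in the lemma is at most $\langle\ell(\varepsilon_1)\rangle_\lambda+\m_\theta$.

It remains to choose $w$. Let $g_q=g^q/\int g^q$, and let $w_j$ be continuous compactly supported densities converging to $g_q$ almost everywhere. Let $w_*$ be the density proportional to $(1+|x|)^{-b}$, where $b=2$ if $q>1$ and $b=p\lambda$ if $q<1$. Take $w=(1-\eta)w_j+\eta w_*$, and let $\delta\to0$ and then $j\to\infty$. For $q>1$ use Fatou's lemma. For $q<1$ use dominated convergence, since $e^{\ell(x)/\lambda}\le c_\eta(1+|x|)^p$. In both cases the upper limit of $\langle\ell(\varepsilon_1)\rangle_\lambda$ is at most $R_q(\varepsilon_1)-\log(1-\eta)$. Finally let $\eta,\theta\to0$. \qed

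\medskip
For $q<1$ we must control a sum of many small terms. Its squared norm need not have exponential moments, so we compare it with a dilated copy of itself. The sequential coupling below is in the spirit of Marton's method \cite{Ma}.

\begin{lemma}\label{L3}
For all $\lambda,\tau>0$ there are $\Theta,\delta,c>0$, independent of $n$, with the following property. Let $e_k$ be independent centered vectors in $\R^n$ with $\|e_k\|\le\delta$ and $\sigma^2=\sum\E\|e_k\|^2<\infty$. If $\mu$ is the law of $\Theta\sum e_k$, then
\[
\Big\langle\Psi_{\mu,\tau}\Big(\sum e_k\Big)\Big\rangle_\lambda\le c\sigma^2 .
\]
\end{lemma}

\noindent{\it Proof}: By Fatou's lemma we may assume that there are finitely many terms. Then $\Psi=\Psi_{\mu,\tau}(\sum e_k)$ is bounded. Let $\widetilde\P$ have density proportional to $e^{\Psi/\lambda}$, and put $D=D(\widetilde\P\|\P)$. Then $\langle\Psi\rangle_\lambda=\widetilde{\mathbb E}\,\Psi-\lambda D$.

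Let $P_k$ be the law of $e_k$, and let $\widetilde P_k$ be its conditional law under $\widetilde\P$ given the preceding terms. By the chain rule, $\sum_k\widetilde{\mathbb E}\,D(\widetilde P_k\|P_k)=D$. Let $\Theta\ge1$. Given all the $e_k$, draw $u_k$ independently from
\[
Q_k=(1-\Theta^{-1})P_k+\Theta^{-1}\widetilde P_k .
\]
Convexity gives $D(Q_k\|P_k)\le D(\widetilde P_k\|P_k)/\Theta$. Change measure from $\bigotimes P_k$ to $\bigotimes Q_k$ in the integral defining $\Psi$, and use Jensen's inequality:
\[
\widetilde{\mathbb E}\,\Psi\le\frac D\Theta+\tau\,\widetilde{\mathbb E}\,\Big\|\sum_k(e_k-\Theta u_k)\Big\|^2 .
\]
Given $(e_i,u_i)_{i<k}$, the vectors $e_k$ and $\Theta u_k$ are independent. They have the same mean because $P_k$ is centered. So the summands are martingale differences, and the last expectation is at most
\[
(1+\Theta)\,\widetilde{\mathbb E}\sum\|e_k\|^2+\Theta^2\sigma^2 .
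\]
The entropy inequality and $e^x\le1+2x$ on $[0,1]$ give
\[
\widetilde{\mathbb E}\sum\|e_k\|^2\le\delta^2\Big(D+\log\E e^{\sum\|e_k\|^2/\delta^2}\Big)\le\delta^2D+2\sigma^2 .
\]
Choose $\Theta=\max(1,2/\lambda)$ and $\delta^2=\lambda/(2\tau(1+\Theta))$. Then $\widetilde{\mathbb E}\,\Psi\le\lambda D+c\sigma^2$. \qed

\begin{lemma}\label{L4}
Let $0<q'<q<1$. Suppose that for every $\delta>0$ and every $n$ there are discrete vectors $\zeta_k$, $k\ge0$, each a function of $\varepsilon_{-k}$, such that $\|\varepsilon_{-k}v_k-\zeta_k\|\le\delta$ and
\begin{equation}\label{crit}
\sum_{z\ne0}\nu(z)^{q'}=o(n),\qquad\text{where}\quad\nu(z)=\sum_{k\ge0}\P(\zeta_k=z).
\end{equation}
Then $V$ is negligible at order $q$.
\end{lemma}

\noindent{\it Proof}: Let $\lambda'=q'/(1-q')<\lambda$, and fix $\tau$. Take $\delta$ to be half the value that Lemma \ref{L3} supplies for $(\lambda-\lambda',2\tau)$. Reset $\zeta_k$ to $0$ whenever $\|\varepsilon_{-k}v_k\|\le\delta$. This preserves \eqref{crit}, and now
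\[
\sum_{z\ne0}\nu(z)+\sum_k\E\|\varepsilon_{-k}v_k-\zeta_k\|^2\le c\,\omega_n .
\]
Thus $V=V_1+V_2+b_n$. Here $V_1=\sum\zeta_k$ is almost surely a finite sum, $V_2$ is the sum of the centered errors, and $b_n$ is deterministic. Lemma \ref{L3} gives $\mu_2$ with $\langle\Psi_{\mu_2,2\tau}(V_2)\rangle_{\lambda-\lambda'}\le c\,\omega_n$.

For $V_1$ we record how often each value $z$ occurs, but not at which $k$. For $z\ne0$ with $\nu(z)>0$, put $\theta_z=\min(\nu(z)^{q'},\frac12)$. Let $\mu_1$ be the law of $\sum_zzN_z$, where the $N_z$ are independent and $\P(N_z=j)=(1-\theta_z)\theta_z^j$ for $j\ge0$. Then
\[
\Psi_{\mu_1,2\tau}(V_1)\le-\log\mu_1(\{V_1\})\le2\sum_z\theta_z+\sum_{k:\,\zeta_k\ne0}\log\frac1{\theta_{\zeta_k}} .
\]
The contributions of different $k$ are independent. Since $1-q'/\lambda'=q'$,
\[
\langle\Psi_{\mu_1,2\tau}(V_1)\rangle_{\lambda'}\le2\sum_z\theta_z+\lambda'\sum_z\nu(z)\theta_z^{-1/\lambda'}\le c\sum_{z\ne0}\big(\nu(z)^{q'}+\nu(z)\big)=o(n).
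\]
Let $\mu$ be $\mu_1*\mu_2$ translated by $b_n$. Then $\Psi_{\mu,\tau}(V)\le\Psi_{\mu_1,2\tau}(V_1)+\Psi_{\mu_2,2\tau}(V_2)$. H\"older's inequality in the form $\langle Y_1+Y_2\rangle_\lambda\le\langle Y_1\rangle_{\lambda'}+\langle Y_2\rangle_{\lambda-\lambda'}$ completes the proof. \qed

\medskip
\noindent{\it Proof of Theorem \ref{T1}}. By Lemmas \ref{L1} and \ref{L2}, for finite $q\ne1$ it suffices to show that $V$ is negligible.

\noindent{\bf Step 1.} Let $1<q<\infty$, so that $\lambda<0$. Choose $b$ with $\P(|\varepsilon_1|>b)\le\frac12$, and let
\[
\mathcal E=\big\{|\varepsilon_{-k}|\le\max(b,\|v_k\|^{-1})\text{ for all }k\ge0\big\}.
\]
Then $\P(\mathcal E)\ge e^{-2\omega_n}$. Given $\mathcal E$, the terms of $V$ are independent. Their total variance is at most $c\,\omega_n$, because $\|v_k\|^2\le\sum a_j^2$. Take $\mu$ to be the point mass at $v=\E[V|\mathcal E]$. By Jensen's inequality and \eqref{omega},
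\begin{equation}\label{calm}
\langle\Psi_{\mu,\tau}(V)\rangle_\lambda\le|\lambda|\log\frac1{\P(\mathcal E)}+\tau\,\E\big[\|V-v\|^2\,\big|\,\mathcal E\big]=o(n).
\end{equation}
The upper bound for $q=\infty$ follows from $R_\infty\le R_q$ by letting $q\to\infty$.

\noindent{\bf Step 2.} Let $q<1$. Choose $q'<q$ with $pq'>s$ and $p\lambda'>1$, where $\lambda'=q'/(1-q')$. Let $N_k$ be the integer nearest to $\varepsilon_{-k}\|v_k\|/\delta$. Put $\zeta_k=\delta N_kv_k/\|v_k\|$, or $\zeta_k=0$ if $v_k=0$. By H\"older's inequality,
\begin{equation}\label{round}
\sum_{j\ne0}\P(N_k=j)^{q'}\le(\E|N_k|^p)^{q'}\Big(\sum_{j\ne0}|j|^{-p\lambda'}\Big)^{1-q'}\le c\|v_k\|^{pq'} .
\end{equation}
The right side is at most $c\|v_k\|^{\min(s,2)}$, whose sum over $k\ge0$ is $o(n)$. Since $x^{q'}$ is subadditive, \eqref{crit} holds, and Lemma \ref{L4} applies.

\noindent{\bf Step 3.} The hypotheses in (2) persist when $q<1$ is increased. Also, $R_q$ is nonincreasing in $q$, and $R_q(\varepsilon_1)$ is continuous at $q=1$. So the case $q=1$ follows from the orders on either side of it. \qed

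\medskip
\noindent{\it Proof of Theorem \ref{T2}}.

\noindent{\bf Step 1.} We prove (1). As in Step 3 above, it suffices to verify \eqref{crit} for $q_*<q<1$. Choose $q'<q$ and $p<\alpha$ so that
\begin{equation}\label{exps}
\sigma:=pq'-(1-q')>0,\qquad p\beta>1,\qquad p\beta q'+\gamma\sigma>1 .
\end{equation}
This is possible precisely because $q>q_*$. For $0\le k<n$, use the rounding in \eqref{round}. These indices contribute $o(n)$ to \eqref{crit}, since $\|v_k\|^2\le\sum_{j>k}a_j^2\to0$.

Divide the other indices into blocks $M\le k<2M$, where $M=2^ln$, $l\ge0$. In such a block $\|v_k\|\le c\sqrt nM^{-\beta}$. Put $y=|\varepsilon_{-k}|\sqrt nM^{-\beta}$. For a small constant $y_0$, we may take $\zeta_k=0$ when $y\le y_0$. Now fix a level $Y<y\le2Y$, where $Y=2^iy_0$, $i\ge0$. The expected number of indices in the block at this level is at most
\[
c\,\nu_MY^{-p},\qquad \nu_M=n^{p/2}M^{1-p\beta}.
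\]

We cover the possible values of $\varepsilon_{-k}v_k$ by balls of radius $\delta$, and let $\zeta_k$ be the center of a ball containing $\varepsilon_{-k}v_k$. The values lie on $M$ segments of length $cY$, so $cYM$ balls always suffice. By ({\bf A3}), they also lie within $cYM^{-\gamma}$ of the surface
\[
\Big\{bn^{-1/2}\big((1+st/n)^{-\beta}\big)_{1\le t\le n}:\ |b|\le cY,\ 0\le s\le cn/M\Big\}.
\]
This parametrization has Lipschitz constants $1$ in $b$ and $cY$ in $s$. So $cY(1+Yn/M)$ balls suffice if $Y\le c'M^\gamma$, where $c'$ is small enough. In all cases the number of balls is at most
\[
cY\Big(1+M\min\{1,Yn/M^2\}+M\,1_{\{Y>c'M^\gamma\}}\Big).
\]

A mass $u$ divided among $N$ points has sum of $q'$th powers at most $N^{1-q'}u^{q'}$. Summing over the levels $Y$, the block contributes to \eqref{crit} at most
\[
c\log M\,\Big(\nu_M^{q'}+n^{pq'/2}M^{1-p\beta q'}\big\{(n/M^2)^{\sigma}+M^{-\gamma\sigma}\big\}\Big).
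\]
By \eqref{exps} and $\gamma\le2$, each of the three terms contains a negative power of $M$. The sum over $M=2^ln$ is therefore at most
\[
c\log n\,\big(n^{q'(1-p(\beta-1/2))}+n^{1-pq'(\beta-1/2)}\big)=o(n).
\]
This proves (1).

\noindent{\bf Step 2.} We show that a large remote innovation is widely spread. Assume that ({\bf A4}) holds for the right tail; the other case is symmetric. In case (2), put $m=2$, $\vartheta=2$ and $\ell_M=1$. In case (3), take any $m\ge2$ and put $\vartheta=\gamma+\frac1{m-1}$ and $\ell_M=(\log M)^m$.

Let $k$ be uniform on the integers in $[M,2M)$, and let $x$ be independent and uniform on $J_M=[M^{\beta+\vartheta},2M^{\beta+\vartheta}]$. We claim that, for fixed $B$ and all large $M$, every cube $\mathcal C\subset\R^m$ of side $2B$ satisfies
\begin{equation}\label{spread}
\P\big(x(a_{k+1},\dots,a_{k+m})\in\mathcal C\big)\le c\,\ell_MM^{-1-\vartheta}.
\end{equation}
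Each coordinate has absolute value of order $M^\vartheta$. Given $k$, the event therefore has probability at most $cM^{-\vartheta}$. It also confines the ratio vector $(a_{k+t}/a_{k+1})_{2\le t\le m}$ to a cube of side $cM^{-\vartheta}$ determined by $\mathcal C$. So it is enough to show that such a cube contains the ratio vector for at most $c\,\ell_M$ values of $k$.

In case (2), this follows from $a_{k+2}/a_{k+1}=1-\beta/k+O(k^{-2})$. In case (3), condition on $\xi_{k+1}$. The ratios are then independent and uniform on intervals of length at least $cM^{-\gamma}/\log M$. A given grid cube of side $M^{-\vartheta}$ is thus hit with probability at most $c(\log M)^{m-1}/M$. The ratio vectors are independent as $k$ runs through a residue class modulo $m$. By the binomial tail bound, more than $\ell_M$ hits within one class have probability at most $(c/\log M)^{\ell_M}$. Only polynomially many grid cubes can be hit. The Borel--Cantelli lemma now proves the claim almost surely, for all $m$ at once.

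\noindent{\bf Step 3.} We prove (2) and (3). If $q\le\frac1{1+\alpha}$, then ({\bf A4}) and concavity give $R_q(\X_n)\ge R_q(L\boldsymbol\varepsilon)=\infty$. For the other orders, fix $n\ge m$ and put $Y_k=\X_n-\varepsilon_{-k}v_k$.

Let $\mathcal E_k$ be the event that the first $m$ coordinates of $Y_k$ lie in $[-B,B]$ and that $\varepsilon_{-i}\notin J_M$ for all $i\ne k$ in $[M,2M)$. By tightness and ({\bf A2}), we can fix $B$ so that $\P(\mathcal E_k)\ge\frac12$ for all large $M$. Let $p_k$ be the density of $Y_k$ on $\mathcal E_k$, a subprobability density. Define
\[
\widetilde f(z)=\frac1{M|J_M|}\sum_{M\le k<2M}\int_{J_M}p_k(z-xv_k)\,dx .
\]
The pair $(Y_k,\mathcal E_k)$ is independent of $\varepsilon_{-k}$, and the events $\mathcal E_k\cap\{\varepsilon_{-k}\in J_M\}$ are disjoint. With $\Delta=\alpha(\beta+\vartheta)-1$, ({\bf A4}) and \eqref{spread} give
\begin{equation}\label{comp}
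f_n\ge cM^{-\Delta}\widetilde f,\qquad\int\widetilde f\ge\frac12,\qquad\widetilde f\le c\,\ell_MM^{-1-\vartheta}\max_k\|p_k\|_\infty .
\end{equation}
Since $\|p_k\|_\infty\le\|g\|_\infty^n$ and $\int\widetilde f^{\,q}\ge\|\widetilde f\|_\infty^{q-1}\int\widetilde f$, we obtain
\begin{equation}\label{blow}
\int_{\{\widetilde f>0\}}f_n^q\ge c\,\ell_M^{q-1}M^{(1-q)(1+\vartheta)-q\Delta}.
\end{equation}
The exponent of $M$ is positive exactly when
\[
q<q_\vartheta:=\frac{1+\vartheta}{1+\vartheta+\Delta}=\frac{1+\vartheta}{\alpha\beta+\vartheta(1+\alpha)} .
\]
Letting $M\to\infty$ gives $R_q(\X_n)=\infty$ for these $q$. In case (3), $\vartheta\to\gamma$ as $m\to\infty$, which proves the assertion.

In case (2), the order $q=q_\vartheta$ remains. For it, the right side of \eqref{blow} is a positive constant, while $\{\widetilde f>0\}\subset\{|z_1|\ge cM^2\}$. So $f_n^q$ cannot be integrable. \qed

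\medskip
\noindent{\it Proof of Theorem \ref{T3}}. By Theorem \ref{T2}(1),
\begin{equation}\label{mgf}
\frac1n\log\int f_n^{1-s}\to\Lambda(s),\qquad0\le s<1-q_* .
\end{equation}
Because $q_*>\frac1{1+\alpha}$, the convex function $\Lambda$ is finite and smooth on a neighborhood of $[0,1-q_*]$. Markov's inequality and \eqref{mgf} give the upper bound. We prove the lower bound.

\noindent{\bf Step 1.} For $q_*\le q<1$, put $x_q=\Lambda'(1-q)$ and $D_q=D(g_q\|g)$, where $g_q=g^q/\int g^q$. Direct calculation gives
\[
D_q=(1-q)x_q-\Lambda(1-q),\qquad H_q:=-\int g_q\log g_q=x_q-D_q-\m .
\]
Every $x>r_1$ can be written as $x=x_q+u$, where either $u=0$, or $u>0$ and $q=q_*$. In both cases $I(x)=D_q+(1-q)u$. We claim that, for every $\eta>0$ and all large $n$, there is $\widetilde f\ge0$ with
\begin{equation}\label{tilt}
f_n\ge e^{-n(I(x)+\eta)}\widetilde f,\qquad\int\widetilde f\ge\frac14,\qquad\widetilde f\le e^{-n(x-I(x)-\eta)} .
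\end{equation}

Take $S$ and $F$ from Lemma \ref{L1}. Let $\widetilde\P$ be obtained from $\P$ by giving the innovations $\varepsilon_{-k}$, $k\in S$, the density $g_q$. Let $\mathcal T$ be the event
\[
\prod_{k\in S}g_q(\varepsilon_{-k})\le e^{-n(H_q-\eta/4)},\qquad\prod_{k\in S}\frac{g(\varepsilon_{-k})}{g_q(\varepsilon_{-k})}\ge e^{-n(D_q+\eta/4)} .
\]
By the law of large numbers, $\widetilde\P(\mathcal T)\to1$. If $u=0$, let $\widetilde f$ be the density of $\X_n$ on $\mathcal T$ under $\widetilde\P$. Then \eqref{tilt} follows from Lemma \ref{L1}.

If $u>0$, repeat the construction \eqref{comp} under $\widetilde\P$ with
\[
M=\big\lceil e^{nu/(1+\vartheta+\Delta)}\big\rceil ,
\]
replacing $\mathcal E_k$ by $\mathcal E_k\cap\mathcal T$ and omitting the at most $2n$ indices in $F$. The first $m$ coordinates of $Y_k$ involve at most $m$ modified innovations, so $B$ can still be fixed independently of $n$. Hence $\int\widetilde f\ge\frac14$ for large $n$. Lemma \ref{L1} gives $\|p_k\|_\infty\le e^{-n(x_q-D_q-\eta/4)+o(n)}$. Returning from $\widetilde\P$ to $\P$ on $\mathcal T$ costs at most a factor $e^{n(D_q+\eta/4)}$. Finally,
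\[
M^{1+\vartheta}\sim e^{nuq_\vartheta},\qquad M^\Delta\sim e^{nu(1-q_\vartheta)} .
\]
In case (2) we have $q_\vartheta=q_*$, and in case (3) we choose $m$ with $u|q_\vartheta-q_*|<\eta/4$. This proves \eqref{tilt}.

\noindent{\bf Step 2.} Fix $\delta>0$ and $0<\eta<q_*\delta/3$. Choose $0\le s<1-q_*$ with $sx-\Lambda(s)\ge I(x)-\eta$. By \eqref{mgf}, the set $\mathcal A=\{f_n>e^{-n(x-\delta)}\}$ has volume at most
\[
e^{n(1-s)(x-\delta)}\int f_n^{1-s}\le e^{n(x-I(x)+2\eta-q_*\delta)}
\]
for large $n$. So $\int_{\mathcal A}\widetilde f\to0$ by \eqref{tilt}, and
\[
\P\big(f_n(\X_n)\le e^{-n(x-\delta)}\big)\ge\tfrac18e^{-n(I(x)+\eta)}
\]
for large $n$. Apply this with $x+\delta$ in place of $x$, and let $\delta\to0$. Continuity of $I$ gives the lower bound. \qed

\medskip
\noindent{\it Proof of Theorem \ref{T4}}. Let $\kappa(z)=\prod_{t\le n}h^{-1}K(z_t/h)$. Let $\X_n'$ be an independent copy of $\X_n$, and let $Z$ be an independent standard normal vector. Then
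\[
\theta_N:=\E\kappa(\X_n-\X_n')=\exp\big\{-R_2(\X_n+hZ/\sqrt2)\big\}.
\]
This entropy is at least $R_2(\X_n)$. Adding $hZ/\sqrt2$ to $V$ increases the bound \eqref{calm} by only $\tau nh^2/2=o(n)$, so Lemma \ref{L2} also applies to it. Hence $\theta_N=e^{-nr_2+o(n)}=N^{o(1)}$. It suffices to show that $\E|T_N-\theta_N|\le N^{-c}$.

The supremum of $\kappa$ and its Lipschitz constant are both at most $N^{o(1)}$. Truncate \eqref{X} at lag $l=\lfloor\sqrt N\rfloor$, and choose $1/\beta<p<\min(\alpha,2)$. The truncation error in each $X_t$ has $p$th absolute moment at most $c\,l^{1-p\beta}$. This follows from subadditivity if $p\le1$, and from the von Bahr--Esseen inequality \cite{BE} if $p>1$. So truncation changes $T_N$ in $L^1$, and changes $\theta_N$, by at most $N^{-c}$.

After truncation, families of blocks whose starting points are more than $l+n$ apart are independent. The variance of the truncated $T_N$, and its bias relative to the truncated $\theta_N$, are therefore at most $N^{o(1)}(l+n)/N$. This gives the required bound. \qed

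\end{document}
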